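\documentclass[12pt]{amsart}
\usepackage[a4paper, margin = 2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HK}{\mathbb{H}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Contact curves of the Brownian sheet]{Boundary non-crossing by the Brownian sheet: optimal regularity and contact curves with dense corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a Brownian sheet on the unit square, $f$ a Cameron--Martin drift, and $u$ a continuous boundary which is positive on the axes. As $y\to+\infty$, the probability $\pr(X+yf\le u)$ is governed by the majorant $\tilde f$ of $f$ with the least Cameron--Martin norm, and by a measure on the contact set $\{\tilde f=f\}$. We show that the known two-term logarithmic asymptotics holds exactly when $f(s,t)\le Cst$. For $C^2$ drifts, $\tilde f$ has a Lipschitz gradient, and the contact set lies on a monotone Lipschitz curve near every interior point where $\tilde f_{st}\ne f_{st}$. The main result is that smoother drifts do no better. There is a polynomial drift whose contact set consists of six arcs with a dense set of corners, and for which $\tilde f$ is nowhere $C^2$ in a whole strip. For an open set of drifts, the corners accumulate on Cantor sets.
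\end{abstract}

\maketitle

\section{Introduction}

This article concerns the probabilities
$$
P_{f,u}:=\pr\big(\forall z\in\T\ \ X_z+f(z)\le u(z)\big),
$$
where $X$ is a Brownian sheet on $\T=[0,1]^2$. Its covariance is $R(z,z')=(s\wedge s')(t\wedge t')$ for $z=(s,t)$, $z'=(s',t')$. The sheet vanishes on $\T_0=\set{st=0}$, and we put $\T_1=(0,1]^2$. The boundary $u$ is always assumed continuous on $\T$ and positive on $\T_0$. The drift $f$ belongs to the Cameron--Martin space $\HK$, which consists of the functions $h(s,t)=\int_0^s\int_0^t h_{st}$ with $\norm{h}:=\norm{h_{st}}_{L^2(\T)}<\infty$. Subscripts $s,t$ denote partial derivatives.

Let $\tilde f$ be the solution of the problem
\begin{equation}\label{eq:min}
\norm{h}\to\min,\qquad h\in\HK,\ h\ge f,
\end{equation}
and let $\Lambda=\{z\in\T_1:\tilde f(z)=f(z)\}$ be the \emph{contact set}. A general theorem of Hashorva, Mishura and Shevchenko \cite{HMS} reads as follows for the sheet. If $\tilde f=\mathcal R\gamma:=\int R(\cdot,z')\gamma(dz')$ for a finite non-negative measure $\gamma$ carried by $\Lambda$, then
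\begin{equation}\label{eq:two}
\log P_{yf,u}=-\frac{y^2}{2}\norm{\tilde f}^2+y\int_{\T_1}u\,d\gamma+o(y),\qquad y\to+\infty .
\end{equation}
The support of $\gamma$ is the set along which the conditioned sheet is pressed against the boundary (Remark~\ref{rem:cond}). We ask what this set looks like when the drift is smooth.

For the Wiener process the answer is elementary. There $\tilde f$ is the least non-decreasing concave majorant of $f$, see \cite{BHH,HMS}. For a polynomial drift it consists of finitely many polynomial pieces, and the contact set is a finite union of intervals and points. For the sheet, \cite{HMS} solves \eqref{eq:min} when $f$ is its own solution or a product of non-negative functions of one variable, and leaves the general case open. The analogous problem for the Brownian pillow appears in \cite{Has}, and a closely related projection is used in multivariate isotonic regression \cite{FGS}. In the related problem of high minima, \cite{HN} identifies the optimal measure, when it is unique, as the limit law of the location of the minimum, and \cite{DHN} obtains finer asymptotics in cases where the contact set is finite or is the whole parameter set. The sheet examples there also have product form. We know of no earlier result on the regularity of $\tilde f$, or on the shape of $\Lambda$, for general smooth drifts.

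We first prove three general facts.
\begin{itemize}
\item The expansion \eqref{eq:two} holds with a finite measure if and only if $f(s,t)\le Cst$ for some $C$. Otherwise the second term is superlinear (Theorem~\ref{thm:finite}).
\item If $f\in C^2(\T)$, then $\tilde f\in C^{1,1}(\T)$, and $\tilde f_{st}$ is locally Lipschitz in the open square (Theorem~\ref{thm:reg}).
\item For such $f$, near an interior point where $\tilde f_{st}\ne f_{st}$, the set $\Lambda$ lies on a monotone Lipschitz curve. If $f\in C^4(\T)$, then on almost every horizontal or vertical line, $\gamma$ consists of the density $f_{sstt}\mathbf 1_\Lambda$ and of atoms (Theorem~\ref{thm:struct}).
\end{itemize}

Off the contact set we have $\tilde f_{sstt}=0$, so \eqref{eq:min} is an obstacle problem. In the classical obstacle problem with a strictly superharmonic analytic obstacle, the free boundary is analytic near its regular points \cite{Caf,KN}, and in the plane singular points are generically absent \cite{Mon}. This, together with the one-parameter case, suggests that a polynomial drift should give piecewise smooth contact curves. Our main result, Theorem~\ref{thm:main}, shows that this is false. \emph{There is a polynomial drift for which $\Lambda=\supp\gamma$ consists of six Lipschitz arcs with a dense set of corners, and $\tilde f$ is nowhere $C^2$ in a vertical strip. For an open set of $C^2$ drifts, the corners accumulate on Cantor sets of dimension greater than $3/4$.} Thus the regularity stated above is optimal, and even for polynomials the solution of \eqref{eq:min} cannot in general be assembled from finitely many smooth pieces.

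The mechanism is the following. A corner of a contact curve creates a smaller corner on the neighbouring contact curves, along the horizontal and the vertical line through it. Following these lines alternately, one can return to the original curve through a contraction, and two such contractions generate a fractal. Such alternating horizontal and vertical moves go back to John's study \cite{John} of the Dirichlet problem for the wave equation. Two other ideas are borrowed. Theorem~\ref{thm:reg} bounds a potential first on the support of its measure and then everywhere, as in the work of Caffarelli and Friedman \cite{CF} on the biharmonic obstacle problem, where the $C^{1,1}$ bound is due to Frehse \cite{Fre}. The monotonicity argument in Theorem~\ref{thm:struct} is standard in optimal transport, see \cite{MPW}.

Section~\ref{sec:main} contains the four theorems and their proofs, one in each subsection. In Section~\ref{sec:appl} we solve \eqref{eq:min} explicitly for some drifts whose measure lives on a single curve. Two auxiliary lemmas are proved in Appendix~\ref{sec:aux}.

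\section{Main results}\label{sec:main}

By Lemma~\ref{lem:repr}, for every $f\in\HK$ we have $\tilde f=\mathcal R\gamma$, where $\gamma$ is a non-negative Radon measure on $\T_1$, possibly infinite, carried by $\Lambda$. We always use the version
\begin{equation}\label{eq:mixed}
\tilde f_{st}(s,t)=\gamma\big([s,1]\times[t,1]\big)
\end{equation}
of the mixed derivative, and we write
$$
w=\tilde f-f\ge0,\qquad v=w_{st}.
$$
Let $\mathcal C\subset\HK$ be the space of functions in $C^2(\T)$ vanishing on $\T_0$, with the $C^2$ norm, and let $\mathcal D$ consist of the smooth functions on $\T$ vanishing near $\T_0$. Polynomials are dense in $\mathcal C$: approximate $f$ in $C^2$ by a polynomial $g$ and subtract $g(s,0)+g(0,t)-g(0,0)$. Rectangles have sides parallel to the axes. A set is a \emph{chain} if it contains no two points with $s<s'$ and $t>t'$.

\subsection{Validity of the two-term asymptotics}

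\begin{theorem}\label{thm:finite}
Let $f\in\HK$. The measure $\gamma$ is finite if and only if
\begin{itemize}
\item[\rm (L)] $f(s,t)\le Kst$ on $\T$ for some $K<\infty$.
\end{itemize}
In this case \eqref{eq:two} holds. If {\rm (L)} fails, then
$$
\frac1y\Big(\log P_{yf,u}+\frac{y^2}{2}\norm{\tilde f}^2\Big)\to+\infty,\qquad y\to+\infty .
$$
\end{theorem}

\begin{proof}
If $\gamma$ is finite, then $f\le\mathcal R\gamma\le\gamma(\T_1)st$, and \eqref{eq:two} is the theorem of \cite{HMS} quoted above.

Assume (L). By compactness, it suffices to show that every $(s_0,t_0)\in\T_0$ has a neighbourhood of finite measure. This is clear unless there are points $(s_n,t_n)\in\Lambda$ converging to $(s_0,t_0)$. For such points,
$$
\int\Big(1\wedge\frac{s}{s_n}\Big)\Big(1\wedge\frac{t}{t_n}\Big)\gamma(ds,dt)=\frac{f(s_n,t_n)}{s_nt_n}\le K .
$$
By Fatou's lemma the same bound holds with $(s_0,t_0)$ in place of $(s_n,t_n)$, where division by zero gives $+\infty$. The limiting integrand exceeds $1/2$ near $(s_0,t_0)$, as required.

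Finally, let $\gamma$ be infinite. Choose $\eta>0$ and a smooth $g\le u-\eta$ which is positive on $\T_0$. Cutting $g$ off in smaller and smaller neighbourhoods of $\T_0$, we obtain functions $h\in\mathcal D$ with $h\le u-\eta$ and with $(\tilde f,h)_{\HK}=\int h\,d\gamma$ arbitrarily large. By the Cameron--Martin formula and symmetry,
$$
P_{yf,u}\ge\pr\big(\norm{X+y\tilde f-h}_\infty\le\eta\big)\ge e^{-\norm{y\tilde f-h}^2/2}\,\pr\big(\norm{X}_\infty\le\eta\big).
$$
Hence the lower limit in question is at least $\int h\,d\gamma$.
\end{proof}

Every $f\in\mathcal C$ satisfies (L), because $|f|\le st\norm{f_{st}}_\infty$. The drift $(st)^{3/4}\in\HK$ does not. In particular, assumption (P) of \cite{HMS}, which would make $\gamma$ finite for all drifts, is not satisfied by the sheet.

\begin{remark}\label{rem:cond}
Assume (L) and consider the gap $G_y=u-X-yf$. Conditionally on $G_y\ge0$,
$$
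\norm{G_y/y-w}_\infty\to0\quad\text{and}\quad\int G_y\,d\gamma\to0\quad\text{in probability}.
$$
So the gap grows linearly on $\T_1\setminus\Lambda$ and closes on the support of $\gamma$. Indeed, for a Borel set $B$ the Cameron--Martin formula gives
$$
\pr\big(X+y\tilde f\in B,\ G_y\ge0\big)=e^{-y^2\norm{\tilde f}^2/2}\,\mathrm E\big[e^{y\int X d\gamma};\ X\in B,\ X\le u+yw\big].
$$
On the last event $\int X\,d\gamma\le\int u\,d\gamma$. It remains to take $B=\set{x:\norm{x}_\infty>\eta y}$ and $B=\set{x:\int(u-x)\,d\gamma>\eta}$, and to compare with \eqref{eq:two}.
\end{remark}

\subsection{Regularity of the solution}

\begin{theorem}\label{thm:reg}
Let $f\in\mathcal C$ and $M=\max_\T(-f_{ss})$. On $(0,1)\times(0,1]$ we have a disintegration $\gamma(ds,dt)=\gamma^s(dt)\,ds$. For almost every $s$ and all $t$,
\begin{equation}\label{eq:U}
-\tilde f_{ss}(s,t)=U^s(t):=\int(t\wedge t')\,\gamma^s(dt')\in[0,M].
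\end{equation}
The same holds with the variables interchanged. Consequently, $\tilde f\in C^{1,1}(\T)$, and $\tilde f_{st}$ is locally Lipschitz in $(0,1)^2$.
\end{theorem}

\begin{proof}
If $(s,t)\in\Lambda$ and $0<h<s\wedge(1-s)$, then $w(s+h,t)+w(s-h,t)-2w(s,t)\ge0$. Since $\tilde f=\mathcal R\gamma$, this gives
$$
\int\big(h-|s'-s|\big)^+(t\wedge t')\,\gamma(ds',dt')\le Mh^2 .
$$
Let $I$ be an interval of length $h/2$ at distance more than $h$ from $\{0,1\}$, and let $\eta>0$. If $I\times[\eta,1]$ has positive measure, it contains a point of $\Lambda$, and the inequality at this point yields $\gamma(I\times[\eta,1])\le4M|I|/\eta$. So $\gamma(\,\cdot\times[\eta,1])$ is absolutely continuous on $(0,1)$ for each $\eta$, and the disintegration exists.

It follows that $\tilde f(\cdot,t)$ is continuously differentiable on $(0,1)$, with
\begin{equation}\label{eq:first}
\tilde f_s(s,t)=\int_{\{s'>s\}}(t\wedge t')\,\gamma(ds',dt'),\qquad \tilde f_s(s_1,t)-\tilde f_s(s_2,t)=\int_{s_1}^{s_2}U^s(t)\,ds .
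\end{equation}
Almost every $s$ is a Lebesgue point of $s\mapsto U^s(t)$ for all rational $t$. As $U^s(t)$ is non-decreasing and continuous in $t$, for such $s$ we get $\tilde f_{ss}(s,t)=-U^s(t)$ for all $t$.

For almost every $s$, the measure $\gamma^s$ is carried by the section of $\Lambda$, which is closed in $(0,1]$. If $\gamma^s\neq0$, let $t^*$ be the largest point of its support. The function $w(\cdot,t^*)$ has a minimum at $s$, so $U^s(t^*)\le-f_{ss}(s,t^*)\le M$. But $U^s$ attains its maximum at $t^*$. This proves \eqref{eq:U}.

By Theorem~\ref{thm:finite} and \eqref{eq:mixed}, $\tilde f_{st}$ is bounded. Thus all second derivatives of $\tilde f$ are bounded, and $\tilde f\in C^{1,1}(\T)$. Finally, \eqref{eq:U} gives $\gamma([s_1,s_2]\times[t,1])\le M(s_2-s_1)/t$ for $0<s_1<s_2<1$. With the symmetric bound, this proves the last claim.
\end{proof}

In particular, for $f\in\mathcal C$ the only possible atom of $\gamma$ is the point $(1,1)$. In the open square, $v$ is continuous and $\nabla w=0$ on $\Lambda$.

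\subsection{The contact set and the contact measure}

\begin{theorem}\label{thm:struct}
Let $f\in\mathcal C$.

\noindent 1. If $v<0$ on an open rectangle $Q\subset(0,1)^2$, then $\Lambda\cap Q$ is a chain. If $v>0$ on $Q$, then $\Lambda\cap Q$ is the reflection of a chain in a horizontal line. In either case it lies on a monotone Lipschitz curve. Let $\pi$ be a monotone function such that $(s,\pi(s))\in\Lambda\cap Q$ for all $s$ in the projection of $\Lambda\cap Q$. For almost every such $s$, with $z=(s,\pi(s))$,
\begin{equation}\label{eq:key}
U^s(\pi(s))=-f_{ss}(z)-|v(z)|\,|\pi'(s)| .
\end{equation}

\noindent 2. If also $f\in C^4(\T)$, then for almost every $s$ the non-atomic part of $\gamma^s$ equals $f_{sstt}(s,t)\mathbf 1_\Lambda(s,t)\,dt$. In particular, the absolutely continuous part of $\gamma$ has density $f_{sstt}\mathbf 1_\Lambda$.

\noindent Both statements hold with the variables interchanged.
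\end{theorem}

\begin{proof}
1. For $s<s'$ and $t<t'$,
$$
w(s,t)+w(s',t')-w(s,t')-w(s',t)=\int_s^{s'}\!\!\int_t^{t'}v .
$$
The left side is non-negative if $(s,t'),(s',t)\in\Lambda$, and non-positive if $(s,t),(s',t')\in\Lambda$. This proves monotonicity. On a chain, $t-s$ is a $1$-Lipschitz function of $t+s$.

Almost every $s$ in the projection is not isolated in it, satisfies \eqref{eq:U}, and is a point of differentiability of $\pi$. For another point $s'$ of the projection, $w_s(s',\pi(s'))=w_s(s,\pi(s))=0$, so
$$
w_s(s',\pi(s))-w_s(s,\pi(s))+\int_{\pi(s)}^{\pi(s')}v(s',t)\,dt=0 .
$$
Dividing by $s'-s$ and letting $s'\to s$, we get $w_{ss}(z)+v(z)\pi'(s)=0$. This is \eqref{eq:key}, because $v\pi'\le0$.

2. Now $v$ is locally Lipschitz in $(0,1)^2$. We differentiate \eqref{eq:mixed} in $s$, first for rational $t$, and then use monotonicity in $t$. For almost every $s$, and every $t\in(0,1)$ which is not an atom of $\gamma^s$, this gives
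$$
v_s(s,t)=g^s(t):=-\gamma^s([t,1])-f_{sst}(s,t).
$$
The function $g^s$ has locally bounded variation, and its derivative is $\gamma^s-f_{sstt}\,dt$.

Let $N$ be the set where $v=0$ and $v_s$ exists and is non-zero. Each $(s,t)\in N$ satisfies, for some $n$, the bound $|v(s+h,t)|\ge|h|/n$ for all $|h|\le1/n$. If two points of $N$ with the same $n$ lie in a small rectangle on which $v$ is $L$-Lipschitz, then
$$
|s'-s|\le n|v(s',t)-v(s',t')|\le nL|t'-t| .
$$
Hence $N$ is covered by countably many Lipschitz graphs $s=\varphi(t)$. By Banach's indicatrix theorem, almost every vertical section of $N$ is countable. The same is true of $\Lambda\cap\{v\ne0\}$, by part 1.

So for almost every $s$, the section of $\Lambda$ is contained in $\{g^s=0\}$ up to a countable set. The non-atomic part of the derivative of a function of bounded variation vanishes on each level set \cite[Proposition 3.92]{AFP}. Thus the non-atomic part of $\gamma^s-f_{sstt}\,dt$ vanishes on the section of $\Lambda$, which carries $\gamma^s$. The atoms of the measures $\gamma^s$ form a set of zero area, and the last assertion follows.
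\end{proof}

\begin{remark}
A singular part of $\gamma$ can also live on $\{v=0\}$, see Subsection~\ref{sec:cubic}. We do not know whether that part is always carried by countably many Lipschitz curves.
\end{remark}

\subsection{Contact curves with infinitely many corners}

We say that $f\in\mathcal C$ is a \emph{six-arc drift} if $\Lambda$ is the union of six disjoint compact arcs in $(0,1)^2\cap\{v<0\}$, each arc is the graph of an increasing bi-Lipschitz function having one-sided derivatives everywhere, and $\gamma$ is comparable to the length measure on $\Lambda$. A \emph{corner} is an inner point of an arc at which the two one-sided derivatives differ.

\begin{theorem}\label{thm:main}
1. There is a polynomial six-arc drift whose corners are dense in $\Lambda$. For this drift there is an open interval $I$ such that $\tilde f$ is of class $C^2$ on no non-empty open subset of $I\times(0,1)$.

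\noindent 2. There is a non-empty open subset of $\mathcal C$ consisting of six-arc drifts with the following properties. On each arc, the closure of the set of corners contains a Cantor set of Hausdorff dimension greater than $3/4$. The set of points near which $\tilde f$ is not of class $C^2$ has dimension greater than $7/4$.
\end{theorem}

The drifts will have six low bumps, arranged in two columns and three rows. Steps 1--3 of the proof show that each bump produces one arc, and that the endpoints of the arcs can be prescribed. Steps 4--6 follow one corner through this configuration.

\begin{proof}
\emph{Step 1. Choice of the drifts.} We use indices $k=ij$, where $i\in\{1,2\}$ is the column and $j\in\{1,2,3\}$ is the row, and put $z_k=(\sigma_i,\tau_j)=(i/3,j/4)$. A \emph{configuration} $e\in\R^{24}$ is a list of twelve compact intervals $I_k,J_k$. They will be the rescaled projections of the arcs. In the reference configuration $e^0$ all intervals equal $[0,1]$, except for
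$$
I_{11}=[0,\tfrac12],\qquad I_{13}=[\tfrac12,1].
$$
Below, $e$ ranges over a small closed ball $\mathcal B$ centred at $e^0$.

Put $(a_1,a_2,a_3)=(\frac34,\frac54,\frac32)$. For $S\subset\{1,2,3\}$, let $U_S(t)=\sum_{j\in S}\theta^S_j\,(t\wedge\tau_j)$ be the broken line with $U_S(\tau_j)=a_j$ for $j\in S$, and let $\theta_j^S=0$ for $j\notin S$. Formula \eqref{eq:weights} gives
\begin{equation}\label{eq:table}
\theta^{\{1,2,3\}}=(1,1,1),\quad\theta^{\{1,2\}}=(1,2,0),\quad\theta^{\{2,3\}}=(0,\tfrac32,1),\quad\theta^{\{2\}}=(0,\tfrac52,0).
\end{equation}
By Lemma~\ref{lem:broken}, for every $S$,
\begin{equation}\label{eq:strict}
\theta^S_j>0\quad(j\in S),\qquad U_S(\tau_j)<a_j\quad(j\notin S).
\end{equation}
Let $S_i(x)=\{j:x\in I_{ij}\}$ and define
$$
M_{ij}(x)=\int_x^\infty\theta_j^{S_i(x')}dx',\qquad m_k=M_k(-\infty),
$$
$$
D_{ij}(x)=\sum_{l=1}^3(\tau_j\wedge\tau_l)M_{il}(x)+a_jx-\alpha_{ij}.
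$$
The derivative of $D_{ij}$ is $a_j-U_{S_i(x)}(\tau_j)$. So $D_{ij}$ is non-decreasing and is constant on $I_{ij}$. We choose $\alpha_{ij}$ so that $D_{ij}=0$ on $I_{ij}$, and put
$$
A_{ij}=\alpha_{ij}+\sum_{i'>i}\sum_{l=1}^3(\tau_j\wedge\tau_l)\,m_{i'l}.
$$
At $e=e^0$ the masses are
\begin{equation}\label{eq:masses}
m_{11}=m_{13}=\tfrac12,\qquad m_{12}=\tfrac74,\qquad m_{21}=m_{22}=m_{23}=1 .
\end{equation}

We repeat this construction in each row $j$, with the nodes $\sigma_1,\sigma_2$, the intervals $J_{1j},J_{2j}$, and heights $b_{1j},b_{2j}$ in place of $a_1,a_2,a_3$. It produces weights $\vartheta^S_k$, $S\subset\{1,2\}$, and constants $B_k$ in place of $A_k$. The heights are chosen so that the resulting masses are the same numbers $m_k$. This is a linear system for the heights, whose coefficients are continuous in $e$. At $e^0$ it reads $\vartheta_k^{\{1,2\}}=m_k$ and is non-singular. Hence, for small $\mathcal B$, the heights are positive and continuous in $e$, the weights $\vartheta_k^{\{1,2\}}$ are as close as we wish to the numbers \eqref{eq:masses}, and the analogue of \eqref{eq:strict} holds uniformly in $e$.

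For small $\eps>0$ define quadratic polynomials $q_k$, $k=ij$, by
$$
q_k\big(z_k+(\xi,\zeta)\big)=\eps^2\Big(\sum_{k'}R(z_k,z_{k'})m_{k'}+A_k\xi+B_k\zeta\Big)-\frac{a_j\xi^2+b_k\zeta^2}{2}+\eps\,\xi\zeta .
$$
Then $q_k<0$ outside the open square $Q_k$ with centre $z_k$ and side $C_0\eps$, where $C_0$ does not depend on $e$ or $\eps$. Let $\mathcal F(e)$ be the set of $f\in\mathcal C$ such that $\norm{f-q_k}_{C^2(\overline Q_k)}<\eps^3$ for all $k$, and $f\le-\eta st$ outside $\bigcup_kQ_k$ for some $\eta>0$. This set is convex and open in $\mathcal C$. It contains $\sum_k\chi_kq_k-(1-\sum_k\chi_k)st$, where $\chi_k$ are smooth cut-offs with disjoint supports in $(0,1)^2$ and $\chi_k=1$ on $Q_k$. So it also contains polynomials.

From now on $f\in\mathcal F(e)$ and $\eps$ is sufficiently small. The positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $e$, $\eps$ or $f$.

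\smallskip
\emph{Step 2. The contact set consists of arcs.} Since $f(z_k)>0$, we have $\gamma\ne0$, so $\tilde f>0$ on $\T_1$. Thus $\Lambda$ is the union of the compact sets $\Lambda_k=\Lambda\cap Q_k$. On $\Lambda$ we have $\mathcal R\gamma=f\le C\eps^2$, whence $\gamma(\T_1)\le C\eps^2$. By \eqref{eq:mixed} and \eqref{eq:first},
$$
v=-\eps+O(\eps^2),\qquad\nabla\tilde f=O(\eps^2)\qquad\text{on }Q_k .
$$
So $\Lambda_k$ is a chain by Theorem~\ref{thm:struct}. It lies within distance $C\eps^2$ of $z_k$, because $\nabla f=\nabla\tilde f$ on it and the Hessian of $q_k$ is uniformly negative definite. Let $\pi_k$ be a non-decreasing function as in Theorem~\ref{thm:struct}.

Consider a vertical line through the squares of column $i$, with abscissa $s$, and let $S$ be the set of $j$ such that the line meets $\Lambda_{ij}$. For almost every $s$, it meets each of these sets in a single point, at height $t_j=\tau_j+O(\eps)$. Then $U^s$ is a broken line with nodes $t_j$ and weights $\theta_j=\gamma^s(\{t_j\})$. By \eqref{eq:key},
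$$
U^s(t_j)=a_j+O(\eps)-|v(s,t_j)|\,\pi_{ij}'(s),\qquad j\in S .
$$
By Lemma~\ref{lem:broken}, lowering the value at one node lowers the broken line and does not decrease the weights at the other nodes. Together with \eqref{eq:strict} and $t_j\theta_j\le U^s(t_j)$, this gives
\begin{gather}
c-C\eps\,\pi'_{ij}(s)\le\theta_j\le C\qquad\text{if }j\in S,\label{eq:active}\\
w_{ss}(s,t)=-f_{ss}(s,t)-U^s(t)\ge c\qquad\text{if }j\notin S,\ (s,t)\in Q_{ij}.\label{eq:inactive}
\end{gather}
The same bounds hold for horizontal lines.

Suppose that $\Lambda_k$ is disconnected. Being a compact chain, it then has two consecutive points $z\ne z'$ with $z'-z=(\Delta s,\Delta t)$, $\Delta s,\Delta t\ge0$. No horizontal or vertical line passing strictly between them meets $\Lambda_k$. Since $\nabla w(z)=\nabla w(z')=0$, the bound \eqref{eq:inactive} and its analogue yield
$$
0\ge c\,\Delta s-2\eps\,\Delta t,\qquad0\ge c\,\Delta t-2\eps\,\Delta s,
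$$
which is impossible. So $\Lambda_k$ is empty, a point, or an arc. For a subarc with increments $\Delta s,\Delta t$ and $\gamma$-measure $\Delta m$, integration of \eqref{eq:active} and of its analogue gives
$$
c\,\Delta s-C\eps\,\Delta t\le\Delta m\le C\Delta s,\qquad c\,\Delta t-C\eps\,\Delta s\le\Delta m\le C\Delta t .
$$
Hence $\Delta s$, $\Delta t$ and $\Delta m$ are comparable. The arcs are therefore graphs of uniformly bi-Lipschitz functions $\pi_k$, and $\gamma$ is comparable to length on them.

For $z=(s,t)\in\Lambda_k$, $k=ij$, write $p(z)=\pi_k'(s)$, and let $\theta(z)$ and $\vartheta(z)$ be the densities of $\gamma|_{\Lambda_k}$ with respect to $ds$ and $dt$. Almost everywhere on $\Lambda$ we now have
\begin{equation}\label{eq:slope}
p=\theta/\vartheta,\qquad\theta(z)=\theta^S_j+O(\eps),\qquad\vartheta(z)=\vartheta^{S'}_k+O(\eps),
\end{equation}
where $S$ and $S'$ list the arcs met by the vertical and the horizontal line through $z$.

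\smallskip
\emph{Step 3. Position of the arcs.} Put $\hat m_k=\eps^{-2}\gamma(Q_k)$ and $r_k=\sum_{k'}R(z_k,z_{k'})(\hat m_{k'}-m_{k'})$. Then $\eps^{-2}w(z_k)=r_k+O(\eps)$, so $r_k\ge-C\eps$. If $\hat m_k>0$, then $w$ vanishes at a point within distance $C\eps^2$ of $z_k$, and $\nabla w=O(\eps^2)$ at such distances. In this case $w(z_k)=O(\eps^4)$ and $r_k=O(\eps)$. Whether or not $\hat m_k>0$, we obtain
$$
r_k(\hat m_k-m_k)\le C\eps|\hat m_k-m_k| .
$$
The matrix $R(z_k,z_{k'})$ is positive definite, so summation over $k$ gives $\hat m_k=m_k+O(\eps)$. In particular, all six sets $\Lambda_k$ are arcs. Write their projections as $\sigma_i+\eps^2\hat I_k$ and $\tau_j+\eps^2\hat J_k$. This defines a configuration $\hat e(f)$. We claim that
\begin{equation}\label{eq:close}
|\hat e(f)-e|\le C\sqrt\eps .
\end{equation}

Let $\hat M_k(x)=\eps^{-2}\gamma(Q_k\cap\{s>\sigma_i+\eps^2x\})$, and define $\hat D_k$ like $D_k$, with $\hat M$ in place of $M$. Let $x$ range over a fixed bounded interval containing all $I_k$ and $\hat I_k$. By \eqref{eq:first} and the choice of $A_k$,
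$$
\eps^{-2}w_s(\sigma_i+\eps^2x,\tau_j)=\hat D_k(x)+O(\eps).
$$
The left side is $O(\eps)$ on $\hat I_k$, because $w_s=0$ on $\Lambda_k$ and $|v|\le2\eps$. Outside $\hat I_k$ it increases, by \eqref{eq:inactive}. Therefore
$$
\hat D_k\le C\eps\ \text{ where }\hat M_k>0,\qquad\hat D_k\ge-C\eps\ \text{ where }\hat M_k<\hat m_k .
$$
Likewise, $D_k\le0$ where $M_k>0$, and $D_k\ge0$ where $M_k<m_k$. It follows that
$$
(\hat D_k-D_k)(\hat M_k-M_k)\le C\eps .
$$
Indeed, if $\hat M_k>M_k$, then either $M_k<m_k$ and the first factor is at most $C\eps$, or $M_k=m_k$ and the second factor is at most $C\eps$. The other case is symmetric. We sum over a column and use that the matrix $(\tau_j\wedge\tau_l)$ is positive definite. This gives $\hat M_k=M_k+O(\sqrt\eps)$. The functions $\hat M_k$ and $M_k$ have slope at most $-c$ on $\hat I_k$ and $I_k$ respectively, and slope zero elsewhere. So the endpoints of these intervals differ by $O(\sqrt\eps)$. The same argument for the rows completes the proof of \eqref{eq:close}.

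The map $f\mapsto\hat e(f)$ is continuous on $\bigcup_e\mathcal F(e)$. Indeed, convergence of the drifts implies weak convergence of their measures by Lemma~\ref{lem:repr}. This gives uniform convergence of the functions $\hat M_k$ and of their analogues for the rows, and hence convergence of the endpoints as above.

A polynomial in $\mathcal F(e)$ belongs to $\mathcal F(e')$ for all $e'$ near $e$. Using convexity and a finite partition of unity on $\mathcal B$, we can thus choose polynomials $f_e\in\mathcal F(e)$ depending continuously on $e$. By \eqref{eq:close}, the continuous map $e\mapsto e^0+e-\hat e(f_e)$ sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point, that is,
\begin{equation}\label{eq:exact}
\text{a polynomial }f\in\textstyle\bigcup_e\mathcal F(e)\text{ with }\hat e(f)=e^0 .
\end{equation}

\smallskip
\emph{Step 4. An equation for the jumps of the slope.} By \eqref{eq:key}, for almost every $z\in\Lambda$ the density $\theta(z)$ is given by \eqref{eq:weights}, where the nodes are the contact points $z'$ on the vertical line through $z$, and the values are
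$$
-f_{ss}(z')-|v(z')|\,p(z').
$$
Similarly, $\vartheta(z)$ is given by \eqref{eq:weights} on the horizontal line, with the values
$$
-f_{tt}(z')-|v(z')|/p(z').
$$
Let $z$ tend to a point of its arc from one side. The lists of arcs met by its two lines are eventually constant, and the points $z'$ converge from the same side. The maps $z\mapsto z'$ are bi-Lipschitz, the nodes stay at distance at least $c$ from each other, and $f_{ss},f_{tt},v$ are continuous. The only other quantities in these formulas are the slopes $p(z')\in[c,C]$, and they carry the factor $|v|\le2\eps$.

Let $\omega$ be the supremum, over all points and sides, of the difference between the one-sided essential upper and lower limits of $p$. Since $p=\theta/\vartheta$, we get $\omega\le C\eps\omega$, so $\omega=0$. Thus $p,\theta,\vartheta$ have one-sided essential limits $p^\pm,\theta^\pm,\vartheta^\pm$ everywhere, and $p^\pm$ are the one-sided derivatives of $\pi_k$. This shows that $f$ is a six-arc drift. At inner points of the arcs put $\delta=p^+-p^-$.

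Call two points of $\Lambda$ \emph{neighbours}, $z\sim z'$, if they are consecutive contact points on a horizontal or vertical line. Call $z$ \emph{regular} if neither of its two lines contains an endpoint of an arc. At a regular point the lists of arcs are the same on both sides. The jumps of the values displayed above are $-|v|\delta$ and $|v|\delta/(p^+p^-)$, evaluated at $z'$. By \eqref{eq:weights}, each of the numbers $\theta^+-\theta^-$ and $-(\vartheta^+-\vartheta^-)$ is therefore the sum of a term $O(\eps)\delta(z)$ and of the jumps $\delta(z')$ at the neighbours on the corresponding line, taken with positive coefficients of size $O(\eps)$. Since
$$
\vartheta^+\delta=(\theta^+-\theta^-)-p^-(\vartheta^+-\vartheta^-),
$$
we conclude that at every regular point
\begin{equation}\label{eq:jump}
\delta(z)=\sum_{z'\sim z}\kappa(z,z')\,\delta(z'),\qquad0<\kappa(z,z')\le C\eps .
\end{equation}

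\smallskip
\emph{Step 5. One corner creates a tree of corners.} Suppose that $\hat e(f)$ satisfies the nesting condition
\begin{itemize}
\item[(N)] $\hat J_{12}\subset\hat J_{22}$; $\ \hat I_{22}\subset\hat I_{2j}$, $\ \hat J_{2j}\subset\hat J_{1j}$, $\ \hat I_{1j}\subset\hat I_{12}$ for $j=1,3$; $\ \max\hat I_{11}\le\min\hat I_{13}$.
\end{itemize}
Starting from an inner point of $\Lambda_{12}$, we can then move horizontally (h) and vertically (v) according to the scheme
$$
\Lambda_{12}\xrightarrow{\ \mathrm h\ }\Lambda_{22}\xrightarrow{\ \mathrm v\ }\Lambda_{2j}\xrightarrow{\ \mathrm h\ }\Lambda_{1j}\xrightarrow{\ \mathrm v\ }\Lambda_{12},\qquad j=1\text{ or }3 .
$$
Each move leads from a point to its \emph{child}, and a point of $\Lambda_{22}$ has two children. By (N), every line used meets the arcs only at inner points, and the last line misses $\Lambda_{1,4-j}$. So all descendants of the starting point are regular, and the neighbours of a descendant are exactly its parent and its children.

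Start from the point $z_*\in\Lambda_{12}$ lying above the right endpoint of $\Lambda_{11}$. By \eqref{eq:slope} and \eqref{eq:table}, $\theta^-(z_*)=2+O(\eps)$, whereas $\theta^+(z_*)$ is $\frac32+O(\eps)$ or $\frac52+O(\eps)$. The horizontal line through $z_*$ meets both arcs of its row at inner points, so $\vartheta^+(z_*)-\vartheta^-(z_*)=O(\eps)$. Hence $\delta(z_*)\neq0$.

Put $d=\delta/\delta(z_*)$. This is a bounded function. Let $\Delta$ be the supremum of its negative part over the descendants of $z_*$. Equation \eqref{eq:jump} gives $\Delta\le C\eps\Delta$, so $\Delta=0$. Using \eqref{eq:jump} again, we see that $d$ is positive at a descendant whenever it is positive at its parent. Thus \emph{all descendants of $z_*$ are corners, and their jumps have the same sign}.

Let $s_0$ be the abscissa of a descendant on $\Lambda_{22}$. The jump of $U^s$ at $s=s_0$ is a broken line whose values at its three nodes are the numbers $-|v|\delta$. They are non-zero and of one sign, so this broken line has no zero in $(0,1]$. By \eqref{eq:U}, $\tilde f$ is not of class $C^2$ near any point of $\{s_0\}\times(0,1)$.

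\smallskip
\emph{Step 6. Conclusion.} One round of the scheme acts on the projection $I_*$ of $\Lambda_{12}$ by the maps
$$
\phi_j=\pi_{1j}^{-1}\circ\pi_{2j}\circ\pi_{22}^{-1}\circ\pi_{12},\qquad j=1,3 .
$$
The first three lines of a round meet all arcs of their row or column, and the last one meets $\Lambda_{1j}$ and $\Lambda_{12}$. By \eqref{eq:slope}, \eqref{eq:table} and \eqref{eq:masses}, at the points involved the slopes of $\pi_{22}$ and $\pi_{2j}$ are close to $1$, that of $\pi_{1j}$ is close to $2$, and that of $\pi_{12}$ is close to one of $\frac67,\frac87,\frac{10}7$. So, for small $\mathcal B$ and $\eps$,
$$
\tfrac25\le\phi_j'\le\tfrac34\qquad\text{almost everywhere}.
$$
The contractions $\phi_1,\phi_3$ have an attractor $E=\phi_1(E)\cup\phi_3(E)$, which is contained in the closure of the orbit of any point. By Step 5, the closure of the set of corners contains the part of $\Lambda_{12}$ lying over $E$, and also its bi-Lipschitz images on the other five arcs.

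For the polynomial \eqref{eq:exact}, condition (N) holds and $\phi_1(I_*)\cup\phi_3(I_*)=I_*$, so $E=I_*$. The first three moves of the scheme are bijections between arcs. Hence the corners are dense in $\Lambda$, and part 1 follows, with $I$ the interior of the projection of $\Lambda_{22}$.

For part 2, fix a small $\eta>0$ and let $e\in\mathcal B$ be the configuration with
$$
I_{11}=[\eta,\tfrac12-\eta],\quad I_{13}=[\tfrac12+\eta,1-\eta],\quad J_{12}=I_{22}=J_{21}=J_{23}=[\eta,1-\eta],
$$
all other intervals being $[0,1]$. For small $\eps$, \eqref{eq:close} shows that every $f$ in the open set $\mathcal F(e)$ satisfies (N), with $\hat I_{11}\cap\hat I_{13}=\varnothing$. Then $\phi_1$ and $\phi_3$ have disjoint images and shrink distances by a factor not smaller than $2/5$. So $E$ is a Cantor set of dimension at least $\log2/\log\frac52>\frac34$, see \cite[Proposition 9.7]{Fal}. The set of points near which $\tilde f$ is not $C^2$ is closed, and by Step 5 it contains the product of a bi-Lipschitz copy of $E$ with $(0,1)$. Its dimension therefore exceeds $7/4$.
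\end{proof}

\section{Applications}\label{sec:appl}

The corners in Theorem~\ref{thm:main} arise because horizontal and vertical lines meet several contact curves. Below are two situations, not covered by \cite{HMS}, in which $\gamma$ lives on one monotone curve and both terms of \eqref{eq:two} can be computed.

\subsection{Drifts with a single ridge}

Let $\varphi(r)=\max\{f(s,t):(s,t)\in\T,\ st=r\}$ for $r\in[0,1]$, and let $\tilde\varphi$ be the least non-decreasing concave majorant of $\varphi$.

\begin{theorem}
Let $f\in\mathcal C$. Suppose that the set $\{f>0\}$ is non-empty and lies in a rectangle $Q\subset\T_1$ on which $sf_{st}>f_t$. Then $\tilde\varphi(r)=\int(r\wedge r')\,\nu(dr')$ for a finite measure $\nu$ on $(0,1]$. For $r\in\supp\nu$, the maximum defining $\varphi(r)$ is attained at a single point $z(r)$, and
$$
\log P_{yf,u}=-\frac{y^2}{2}\int_0^1\tilde\varphi'(r)^2dr+y\int u(z(r))\,\nu(dr)+o(y),\qquad y\to+\infty .
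$$
\end{theorem}

\begin{proof}
Since $\tilde f>0$ on $\T_1$, we have $\Lambda\subset Q$. The function $\tilde f/s=\int(1\wedge\frac{s'}s)(t\wedge t')\,d\gamma$ has non-positive rectangular increments, while $(f/s)_{st}>0$ on $Q$. So $w/s$ has negative rectangular increments in $Q$. As in Theorem~\ref{thm:struct}, it follows that $\Lambda$ is a chain.

Let $\nu$ be the image of $\gamma$ under $(s,t)\mapsto st$, and let $\psi(r)=\int(r\wedge r')\,\nu(dr')$. We have $R(z,z')\le(st)\wedge(s't')$, with equality on a chain. Thus $f\le\tilde f\le\psi(st)$, with equalities on $\Lambda$. So $\psi$ is a non-decreasing concave majorant of $\varphi$ which equals $\varphi$ at $0$ and on $\supp\nu$. It is affine on the gaps of $\supp\nu$ and constant to the right of it, hence $\psi=\tilde\varphi$.

If $r\in\supp\nu$, every maximizer on the hyperbola $st=r$ belongs to $\Lambda$, and a chain meets this hyperbola at most once. So $\gamma$ is the image of $\nu$ under $z(\cdot)$, and $\norm{\tilde f}^2=\iint(r\wedge r')\,\nu(dr)\nu(dr')=\int_0^1\psi'(r)^2dr$. It remains to apply Theorem~\ref{thm:finite}.
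\end{proof}

The assumption holds, for example, for $f=st(\eta-g)$ with small $\eta>0$, where $g$ is a positive definite quadratic form in $(s-\frac12,t-\frac12)$ with $g_{st}<0$.

\subsection{A cubic drift}\label{sec:cubic}

Let $f(s,t)=st(1-s-t)$, and let $\gamma$ be the measure $2\,ds$ on the segment $s+t=\frac12$. Then
$$
\gamma([s,1]\times[t,1])=(1-2s-2t)^+=(f_{st})^+ .
$$
Hence $\mathcal R\gamma\ge f$, with equality on the triangle $s+t\le\frac12$. Every $h\in\HK$ with $h\ge f$ satisfies $(h,\mathcal R\gamma)_{\HK}=\int h\,d\gamma\ge\norm{\mathcal R\gamma}^2$, so $\tilde f=\mathcal R\gamma$. Here the contact set is a triangle on which $v=0$, while $\gamma$ lives on one side of it. Since $\norm{\tilde f}^2=\frac1{48}$,
$$
\log P_{yf,u}=-\frac{y^2}{96}+2y\int_0^{1/2}u\big(s,\tfrac12-s\big)\,ds+o(y),\qquad y\to+\infty .
$$

\appendix
\section{Auxiliary statements}\label{sec:aux}

Both lemmas are standard. We include the proofs because the exact statements are used above.

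\begin{lemma}\label{lem:repr}
For $f\in\HK$ there is a non-negative Radon measure $\gamma$ on $\T_1$, carried by $\Lambda$, such that $(\tilde f,h)_{\HK}=\int h\,d\gamma$ for all $h\in\mathcal D$. Moreover, \eqref{eq:mixed} holds almost everywhere and $\tilde f=\mathcal R\gamma$. For each $h\in\mathcal D$, the integral $\int h\,d\gamma$ depends continuously on $f\in\HK$.
\end{lemma}

\begin{proof}
If $h\in\mathcal D$ is non-negative, then $\tilde f+\eta h\ge f$ for $\eta>0$, so $(\tilde f,h)_{\HK}\ge0$. A positive functional on $\mathcal D$ is given by a Radon measure $\gamma$ on $\T_1$. If the support of $h$ misses $\Lambda$, then $\tilde f\pm\eta h\ge f$ for small $\eta$, so $\int h\,d\gamma=0$. Thus $\gamma$ is carried by $\Lambda$.

By Fubini's theorem, $\int h\,d\gamma=\iint h_{st}(s,t)\,\gamma([s,1]\times[t,1])\,ds\,dt$, and $h_{st}$ can be any smooth function with compact support in $(0,1)^2$. This gives \eqref{eq:mixed}, and integration gives $\tilde f=\mathcal R\gamma$. Finally, $\tilde f-f$ is the metric projection of $-f$ onto the closed convex cone $\{h\in\HK:h\ge0\}$. So $f\mapsto\tilde f$ is continuous in $\HK$.
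\end{proof}

\begin{lemma}\label{lem:broken}
Let $0=t_0<t_1<\dots<t_n$, $U_0=0$ and $U_1,\dots,U_n\in\R$. There is a unique function $U(t)=\sum_{j=1}^n\theta_j\,(t\wedge t_j)$ with $U(t_j)=U_j$. It interpolates these values linearly and is constant after $t_n$. Its weights are
\begin{equation}\label{eq:weights}
\theta_j=\frac{U_j-U_{j-1}}{t_j-t_{j-1}}-\frac{U_{j+1}-U_j}{t_{j+1}-t_j},
\end{equation}
where the second fraction is omitted for $j=n$. Suppose that all $\theta_j>0$, and delete some of the nodes $t_1,\dots,t_n$, keeping the values at the others. Then the new broken line has positive weights at the remaining nodes and is strictly below $U$ at the deleted ones.
\end{lemma}

\begin{proof}
The weight $\theta_j$ is the drop of the slope at $t_j$, which gives the first assertions. Positivity of the weights means that the slopes decrease strictly to zero. Deleting a node $t_j$ with $j<n$ replaces two consecutive slopes by an intermediate one, and deleting $t_n$ replaces the last positive slope by zero. In both cases the slopes still decrease strictly, the function increases nowhere, and it decreases strictly at the deleted node. The claim follows by induction.
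\end{proof}

\end{document}
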